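# Sharp Step-Size Thresholds for Primal Convergence of the Modified Subgradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the modified subgradient algorithm, with exactly solved subproblems, for the sharp augmented Lagrangian dual of a feasible problem with continuous data, compact domain and $m$ equality constraints. The two step-size parameters are bounded below by multiples $\eta>0$ and $\gamma\ge 0$ of the Polyak quotient. We assume neither a bounded dual sequence nor the existence of a dual solution. The dual values always converge to the optimal value. The algorithm's own primal iterates are guaranteed to accumulate only at solutions if and only if $2\eta+\gamma>1$. For fixed parameters in this range, the worst-case number of iterates with relative infeasibility above $\tau\le 1/2$ has order $\log(1/\tau)$ times a factor depending on $m$. This factor is exponential in $m$ if $\eta+\gamma<1$, of exact order $m^{5/3}$ if $\eta+\gamma=1$, and bounded if $\eta+\gamma>1$.

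**Mathematics Subject Classifications.** 90C26, 49M29, 90C60, 52C17

**Key words:** Nonconvex programming, Polyak step-size, Primal convergence, Sharp Lagrangian, Spherical codes

## 1. Introduction

The sharp augmented Lagrangian [20, Example 11.58] closes the duality gap for a large class of nonconvex problems. Gasimov [16] proposed solving its dual by a *modified subgradient* (MSG) algorithm with step-sizes of Polyak type. Burachik, Gasimov, Ismayilova and Kaya [4, Theorem 8] proved primal–dual convergence under a lower bound on the step-size, assuming that the dual sequence is bounded. Their primal conclusion concerns an auxiliary sequence, which requires additional global minimizations. They also showed by example that the algorithm's own primal iterates may stay away from the feasible set.

Later work has taken two routes. The first keeps Polyak-type steps and allows inexact subproblems [10] or more general Lagrangians [8]. Convergence of the primal iterates themselves has been tied to differentiability of the dual function at the dual limit [3, 7], which is hard to check in advance.

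The second route changes the steps. Burachik, Iusem and Melo [5] gave rules that do not use the optimal value and obtained primal convergence, including results for problems with no dual solution. One of their rules terminates finitely when a dual solution exists. See [6, 11] for extensions, and [13, 15, 21] for related methods and general convergence theorems.

To our knowledge, these works do not determine which Polyak-type steps guarantee primal convergence, or how many iterations it takes. We answer both questions. Suppose that the parameters $s_k$ and $\varepsilon_k$ of the algorithm are at least $\eta$ and $\gamma$ times the Polyak quotient. The step-size hypothesis of [4, Theorem 8] is the case $\gamma=0$.

Theorem 3 removes the boundedness assumption and, when $2\eta+\gamma>1$, the auxiliary sequence. Theorem 5 estimates the worst-case number of iterates with relative infeasibility above $\tau\le1/2$. For fixed $\eta$ and $\gamma$, the outcome is as follows.

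| Parameters | Worst-case number |
|---|---|
| $2\eta+\gamma\le 1$ | infinite |
| $\eta+\gamma<1<2\eta+\gamma$ | $e^{\Theta(m)}\log(1/\tau)$ |
| $\eta+\gamma=1$ | $\Theta(m^{5/3}\log(1/\tau))$ |
| $\eta+\gamma>1$ | $\Theta(\log(1/\tau))$, uniformly in $m$ |

The proof identifies this number, up to one unit, with a packing number of a spherical shell. Throughout, we count subproblems and not the work of solving them. The lower bounds concern this step-size rule only.

Section 2 collects facts on duality and spherical codes. Section 3 states the algorithm and the theorem to be improved. Section 4 contains the main results, and Section 5 applies them to the choice of step-sizes.

## 2. Preliminaries

Let $X\subset\mathbb R^n$ be compact, and let $f_0:X\to\mathbb R$ and $f:X\to\mathbb R^m$ be continuous. We assume throughout that the problem

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } x\in X,\ f(x)=0$$

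is feasible. Its optimal value is denoted by $\overline H$, and $G:=\max_{x\in X}\|f(x)\|$. All norms are Euclidean. For $(u,c)\in\mathbb R^m\times\mathbb R_+$ put

$$L(x,u,c):=f_0(x)+c\|f(x)\|-\langle u,f(x)\rangle,\qquad H(u,c):=\min_{x\in X}L(x,u,c),$$

and let $X(u,c)$ be the set of minimizers. The dual problem $(P^*)$ is to maximize $H$, which is concave and upper semicontinuous. The solution sets are $S(P)$ and $S(P^*)$. The latter may be empty [4, Example 2].

**THEOREM 1** ([4, Theorems 3 and 4]). *We have $\sup H=\overline H$. If $x\in X(u,c)$ and $f(x)=0$, then $x\in S(P)$ and $(u,c)\in S(P^*)$.*

For $\alpha<1$, let $A(m,\alpha)$ be the largest number of unit vectors in $\mathbb R^m$ with pairwise inner products at most $\alpha$. We use the standard estimate for spherical caps [22]: if $e$ is a unit vector and $v$ is uniformly distributed on the unit sphere of $\mathbb R^m$, then

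$$\Pr\{\langle e,v\rangle>\alpha\}\le \exp(-m\alpha^2/2)\qquad(0\le\alpha<1).\tag{1}$$

We claim no novelty for the next lemma. Part (a) is Rankin's bound [19], part (b) is classical, and part (c) is a comparison of the kind used in [17]. Part (d) is a weak form of a bound of Balla [2], and its trace argument has close relatives in the study of orthonormal labelings [1].

**LEMMA 1.**

(a) *If $\alpha<0$, then $A(m,\alpha)\le 1+1/|\alpha|$.*

(b) *If $0<\alpha<1$, then $\exp(m\alpha^2/2)\le A(m,\alpha)\le\big(1+\sqrt{2/(1-\alpha)}\big)^m$.*

(c) *If $0<\alpha<1$, then $A\big(m,\alpha+\frac{1-\alpha}{2m}\big)\le 24\,A(m+1,\alpha)$.*

(d) *$A\big(m,\frac14m^{-2/3}\big)<4m$.*

*Proof.* (a) For $K$ such vectors, $0\le\|\sum e_i\|^2\le K+K(K-1)\alpha$.

(b) The caps $\{v:\langle e_i,v\rangle>\alpha\}$ around a maximal family cover the sphere, so (1) gives the lower bound. The open balls of radius $r=\sqrt{(1-\alpha)/2}$ around the vectors are disjoint and lie in a ball of radius $1+r$. Comparing volumes gives the upper bound.

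(c) Put $t=1/\sqrt{2m}$ and take a family of the size on the left. Its squared distances are at least $2(1-\alpha)(1-t^2)$.

The variable $\langle e,v\rangle^2$ has mean $1/m$ and second moment $3/(m(m+2))$. The Paley–Zygmund inequality and symmetry give $\Pr\{\langle e,v\rangle\ge t\}\ge1/24$. Hence, for some unit vector $v$, at least one in 24 members satisfies $\langle e_i,v\rangle\ge t$.

For these members, the points $w_i=(e_i-tv)/\sqrt{1-t^2}$ lie in the unit ball and have squared distances at least $2(1-\alpha)$. The unit vectors $(w_i,\sqrt{1-\|w_i\|^2})$ therefore have inner products at most $\alpha$.

(d) Put $\alpha=\frac14m^{-2/3}$. Suppose there are $4m$ such vectors, with Gram matrix $\Gamma$. Let $J$ be the matrix of ones and set

$$W:=\alpha J+(1-\alpha)I-\Gamma .$$

This matrix has zero diagonal and nonnegative entries, so $\operatorname{tr}W=0$ and $\operatorname{tr}W^3\ge0$. Since $\Gamma$ is positive semidefinite, the largest eigenvalue of $W$ is at most $1+4m\alpha\le2m^{1/3}$, and the others are at most $1-\alpha$.

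As $\dim\ker\Gamma\ge3m$, at least $3m$ eigenvalues are at least $1-\alpha$. Thus at most $m$ are negative, and their absolute values sum to at least $3m(1-\alpha)$. Hölder's inequality gives

$$\operatorname{tr}W^3\le 8m+4m(1-\alpha)^3-27m(1-\alpha)^3\le 8m-23(3/4)^3m<0,$$

a contradiction. □

## 3. The MSG Algorithm and Motivation

The algorithm runs as follows.

**Step 0.** Take $z_0=(u_0,c_0)\in\mathbb R^m\times\mathbb R_+$ and $k=0$.

**Step k.1.** Find $x_k\in X(u_k,c_k)$ and put $y_k:=f(x_k)$. Stop if $y_k=0$.

**Step k.2.** Choose $s_k,\varepsilon_k\ge0$ and define $z_{k+1}$ by

$$u_{k+1}:=u_k-s_ky_k,\qquad c_{k+1}:=c_k+(s_k+\varepsilon_k)\|y_k\|.\tag{2}$$

Increase $k$ by one and return to Step k.1.

By Theorem 1, a run that stops has solved both problems. We write

$$L_k(x):=L(x,u_k,c_k),\qquad H_k:=H(z_k),\qquad \Delta_k:=\overline H-H_k\ge0 .$$

For fixed $\eta>0$ and $\gamma\ge0$, the step-size rule we study is

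$$s_k\ge\eta\frac{\Delta_k}{\|y_k\|^2},\qquad \varepsilon_k\ge\gamma\frac{\Delta_k}{\|y_k\|^2},\qquad \varepsilon_k>0\ \text{ if }\Delta_k=0.\tag{3}$$

The last condition is automatic in [4], where $\varepsilon_k$ is always positive. Allowing $\varepsilon_k=0$ when $\Delta_k>0$ brings in the ordinary subgradient step. We call the steps *minimal* if the first two inequalities in (3) are equalities whenever $\Delta_k>0$.

**THEOREM 2** ([4, Theorem 8]). *Consider an infinite run with $s_k,\varepsilon_k>0$ that satisfies (3) with $\gamma=0$, and suppose that $\{z_k\}$ is bounded. Then $H_k\to\overline H$ and $\{z_k\}$ converges to a dual solution. For fixed $\beta>0$, every accumulation point of a sequence $\tilde x_k\in X(u_k,c_k+\beta)$ solves $(P)$.*

Example 1 of [4] shows that $\tilde x_k$ cannot be replaced by $x_k$ when $(\eta,\gamma)=(1/5,1/10)$. The following variant covers the whole range $2\eta+\gamma\le1$.

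**EXAMPLE 1.** Let $2\eta+\gamma\le1$, $X=[0,1]$, $f(x)=x$ and

$$f_0(x)=\min\{x,(x-\tfrac23)^2\}-\tfrac23x .$$

Then $S(P)=\{0\}$ and $\overline H=0$. Start at $z_0=0$ and use minimal steps. With $d_k:=\frac23-(c_k-u_k)$ we have

$$L_k(x)=\min\{x,(x-\tfrac23)^2\}-d_kx .$$

If $0<d_k\le\frac23$, the unique minimizer is $x_k=\frac23+\frac{d_k}2$, and $\Delta_k=d_k(\frac23+\frac{d_k}4)<d_kx_k$. Therefore

$$d_{k+1}=d_k-(2\eta+\gamma)\Delta_k/x_k\in(0,d_k).$$

By induction, $f(x_k)>\frac23$ for every $k$. The same holds if each $\varepsilon_k$ is increased by a sufficiently small amount. Appending zero components to $f$ gives an example for every $m$.

We shall see that this failure occurs for no other parameters.

## 4. Convergence and Complexity Results

### 4.1. CONVERGENCE WITH A GENERAL CHOICE OF STEP-SIZES

By (2), for every $x\in X$,

$$L_{i+1}(x)-L_i(x)=\varepsilon_i\|y_i\|\|f(x)\|+s_i\big(\|y_i\|\|f(x)\|+\langle y_i,f(x)\rangle\big)\ge0.\tag{4}$$

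Thus $\{\Delta_k\}$ is nonincreasing and $L_0(x_k)\le H_k\le\overline H$. In particular,

$$f_0(x_k)\le\overline H+\|u_0\|\,\|y_k\|.\tag{5}$$

So $\|y_k\|$ controls both the infeasibility of $x_k$ and its excess cost.

For $y\ne0$ define the nonnegative quantity

$$B(y,y'):=\frac{(\eta+\gamma)\|y\|\|y'\|+\eta\langle y,y'\rangle}{\|y\|^2},$$

and note that $B(y,y)=2\eta+\gamma$. From (3) and (4),

$$L_{i+1}(x)-L_i(x)\ge\Delta_i\,B(y_i,f(x)),\tag{6}$$

with equality for a minimal step with $\Delta_i>0$.

For a pure penalty function, the Polyak step is a Newton step, as observed in [9]. The next lemma is a vector analogue of Radzik's inequality for Newton's method [18] (see also [14, Lemma 3.1]), applied to all pairs of iterations.

**LEMMA 2.** *Assume (3).*

(a) *If $i<k$ and $\Delta_k>0$, then $B(y_i,y_k)<1$.*

(b) *If $\Delta_k=0$ and $y_k\neq0$, then the algorithm stops at iteration $k+1$.*

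*Proof.* (a) By (6) and (4),

$$\Delta_iB(y_i,y_k)\le L_{i+1}(x_k)-L_i(x_k)\le L_k(x_k)-H_i=\Delta_i-\Delta_k<\Delta_i .$$

(b) Here $\varepsilon_k>0$, so (4) gives $L_{k+1}(x)>L_k(x)\ge\overline H$ for every infeasible $x\in X$. Since $H_{k+1}\le\overline H$, the point $x_{k+1}$ is feasible. □

The following lemma needs neither an upper bound on the steps nor a relation between $s_k$ and $\varepsilon_k$.

**LEMMA 3.** *Suppose that the run is infinite and that, for some $D>0$,*

$$H_k-L_0(x_k)\le D\|y_k\|\quad\text{for all }k.\tag{7}$$

*Then $\{c_k\}$ is bounded.*

*Proof.* We may assume that $C:=c_j-c_0>2D$ for some $j$. Put $e_k=y_k/\|y_k\|$. For $k\ge j$, (4) and (7) give

$$\|y_k\|\big(C-\langle u_j-u_0,e_k\rangle\big)=L_j(x_k)-L_0(x_k)\le D\|y_k\|,$$

so $\langle u_j-u_0,e_k\rangle\ge C/2$. By (2), $\|u_j-u_0\|\le C$. Hence $\|e_i+e_k\|\ge1$, that is, $\langle e_i,e_k\rangle\ge-\frac12$, for all $i,k\ge j$.

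For $j\le i<k$, (4) now yields

$$L_{i+1}(x_k)-L_i(x_k)\ge\tfrac12(c_{i+1}-c_i)\|y_k\|.$$

Summing over $i$, we get $\frac12(c_k-c_j)\|y_k\|\le H_k-L_j(x_k)\le D\|y_k\|$. Thus $c_k\le c_j+2D$. □

**THEOREM 3** (Primal–Dual Convergence). *Consider an infinite run satisfying (3).*

(a) *$H_k\to\overline H$. For fixed $\beta>0$, every accumulation point of a sequence $\tilde x_k\in X(u_k,c_k+\beta)$ solves $(P)$.*

(b) *If $S(P^*)\ne\emptyset$, then $\{z_k\}$ converges to a dual solution. Otherwise $c_k\to\infty$.*

(c) *If $2\eta+\gamma>1$, then every accumulation point of $\{x_k\}$ solves $(P)$. If $2\eta+\gamma\le1$, this conclusion fails for some problem and some run.*

*Proof.* (a) Suppose that $\Delta_k\ge\delta>0$ for all $k$. Then all $x_k$ lie in the compact set $\{x\in X:L_0(x)\le\overline H-\delta\}$, which contains no feasible point. So $g:=\inf_k\|y_k\|>0$, and (7) holds with $D=\Delta_0/g$. By Lemma 3, $\{c_k\}$ is bounded. This contradicts $c_{k+1}-c_k\ge\eta\delta/G$. Since $\{\Delta_k\}$ is nonincreasing, $\Delta_k\to0$.

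Next, $L_k(\tilde x_k)+\beta\|f(\tilde x_k)\|\le\overline H$. This gives $\beta\|f(\tilde x_k)\|\le\Delta_k$ and $L_0(\tilde x_k)\le\overline H$. Every accumulation point of $\{\tilde x_k\}$ is therefore feasible, with cost at most $\overline H$.

(b) By (2), $\|u_{k+1}-u_k\|\le c_{k+1}-c_k$. So if the nondecreasing sequence $\{c_k\}$ is bounded, then $\{z_k\}$ converges. Its limit is a dual solution, by (a) and upper semicontinuity of $H$.

Conversely, let $(\bar u,\bar c)\in S(P^*)$. Then

$$H_k\le\overline H\le L(x_k,\bar u,\bar c)\le L_0(x_k)+\big(|\bar c-c_0|+\|\bar u-u_0\|\big)\|y_k\|,$$

and Lemma 3 shows that $\{c_k\}$ is bounded.

(c) By Lemma 2(b), all $\Delta_k$ are positive. Let $x_{k_j}\to\bar x$. If $f(\bar x)\ne0$, then $B(y_{k_j},y_{k_{j+1}})\to2\eta+\gamma>1$, contrary to Lemma 2(a). So $\bar x$ is feasible, and it is optimal by (5). The last assertion is Example 1. □

### 4.2. REDUCTION TO A PACKING PROBLEM

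For $0<\tau<1$, let $N(m,\tau)$ be the supremum of

$$\#\{k:\ \|f(x_k)\|>\tau G\}$$

over all problems $(P)$ with $m$ constraints, all starting points and all runs satisfying (3). In view of (5), all but at most $N(m,\tau)$ iterates of any run satisfy

$$\|f(x_k)\|\le\tau G,\qquad f_0(x_k)\le\overline H+\tau G\|u_0\|.$$

The relevant combination of the parameters is

$$\sigma:=\frac{1-\eta-\gamma}{\eta}.$$

The condition $2\eta+\gamma>1$ means $\sigma<1$, and $\eta+\gamma=1$ means $\sigma=0$. Writing $\cos(y,y')$ for the cosine of the angle between two nonzero vectors, we have

$$B(y,y')=\frac{\|y'\|}{\|y\|}\Big[1+\eta\big(\cos(y,y')-\sigma\big)\Big].\tag{8}$$

Call a family of nonzero vectors *separated* if any two members $y,y'$ with different indices satisfy

$$1+\eta\big(\cos(y,y')-\sigma\big)<\max\left\{\frac{\|y\|}{\|y'\|},\frac{\|y'\|}{\|y\|}\right\}.\tag{9}$$

Let $\Pi(m,\tau)$ be the supremum of the sizes of finite separated families in the shell $\{y\in\mathbb R^m:\tau<\|y\|\le1\}$.

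**THEOREM 4.** *If $2\eta+\gamma>1$, then*

$$\Pi(m,\tau)\le N(m,\tau)\le\Pi(m,\tau)+1.$$

*Moreover, every separated family $w_0,\dots,w_{K-1}$, ordered by nonincreasing norm, occurs as $y_0,\dots,y_{K-1}$ in a run with minimal steps. In this run $X$ is finite and each subproblem has a unique solution.*

*Proof.* By Lemma 2(a) and (8), the vectors $y_k/G$ with $\|y_k\|>\tau G$ and $\Delta_k>0$ form a separated family in the shell. By Lemma 2(b), at most one index has $y_k\ne0$ and $\Delta_k=0$. This proves the upper bound.

Now let $w_0,\dots,w_{K-1}$ be as stated, and put $B_{ik}=B(w_i,w_k)$. By (8) and (9), there is $b\in[0,1)$ with $B_{ik}\le b$ for all $i<k$. Since $B(w,w)>1$ for $w\neq0$, the vectors are distinct. Put $\rho=(1-b)/3$ and define

$$X=\{0,w_0,\dots,w_{K-1}\},\qquad f(x)=x,$$

$$f_0(0)=0,\qquad f_0(w_k)=-\rho^k-\sum_{i<k}\rho^iB_{ik}.$$

Then $\overline H=0$. Start at $z_0=0$ and use minimal steps.

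We claim that $x_j=w_j$ and $\Delta_j=\rho^j$ for $j<K$. If this holds for all indices below $j$, equality in (6) gives

$$L_j(w_k)=f_0(w_k)+\sum_{i<j}\rho^iB_{ik}.$$

Thus $L_j(w_j)=-\rho^j$, while $L_j(0)=0$. For $k<j$ we have $L_j(w_k)\ge\rho^k(B_{kk}-1)>0$. For $k>j$,

$$-L_j(w_k)=\rho^k+\sum_{i=j}^{k-1}\rho^iB_{ik}\le\rho^j\Big(b+\frac{\rho}{1-\rho}\Big)<\rho^j .$$

So $w_j$ is the unique minimizer, which proves the claim. At iteration $K$ the unique minimizer is $0$.

If the family lies in the shell, then $G\le1$ and $\|y_j\|>\tau G$ for all $j<K$. This proves the lower bound. □

**REMARK 1.** The infeasible iterates in this construction come first, so the lower bound also applies to the time needed to reach the tolerance once. Since $X$ is finite, a dual solution exists. Since the minimizers are also unique, they do not change when the $\varepsilon_k$ are slightly increased. Theorem 4 therefore remains true under the convention $\varepsilon_k>0$ of [4].

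For $2\eta+\gamma>1$ we put

$$\ell:=\log(1/\tau),\qquad \Lambda:=\left\lceil\frac{\ell}{\log(2\eta+\gamma)}\right\rceil .$$

**LEMMA 4.** *Let $\sigma<1$.*

(a) *If $\sigma<\alpha<1$ and $\lambda:=1+\eta(\alpha-\sigma)$, then*

$$\Pi(m,\tau)\le A(m,\alpha)\left\lceil\frac{\ell}{\log\lambda}\right\rceil\le A(m,\alpha)\left\lceil\frac{1-\sigma}{\alpha-\sigma}\right\rceil\Lambda .$$

(b) *If $\alpha<\sigma$, then $\Pi(m,\tau)\ge A(m,\alpha)\Lambda$. In particular, $\Pi(m,\tau)\ge\Lambda$.*

*Proof.* (a) Cover $(\tau,1]$ by $\lceil\ell/\log\lambda\rceil$ intervals $(\lambda^{-j-1},\lambda^{-j}]$. By (9), two members whose norms lie in the same interval have cosine less than $\alpha$. This gives the first inequality. Since $2\eta+\gamma=1+\eta(1-\sigma)$, concavity of the logarithm gives

$$\log\lambda\ge\frac{\alpha-\sigma}{1-\sigma}\log(2\eta+\gamma),$$

and the second follows.

(b) Choose $\mu>2\eta+\gamma$ with $\mu^{-(\Lambda-1)}>\tau$. Take $A(m,\alpha)$ unit vectors with inner products at most $\alpha$, and multiply them by each of $1,\mu^{-1},\dots,\mu^{-(\Lambda-1)}$. For two vectors of equal norm, the left side of (9) is less than $1$. For two of different norms, it is at most $2\eta+\gamma<\mu$. □

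### 4.3. THE WORST-CASE NUMBER OF ITERATIONS

When $\sigma=0$, Lemmas 1(d) and 4(a) give an upper bound of order $m^{5/3}\Lambda$. Repeating one spherical code at several radii, as in Lemma 4(b), does not attain this order. We need directions whose inner products are small whenever the radii are close.

The vectors $v_\varphi$ below are an affine variant of classical spherical codes obtained from elliptic quadrics (cf. [12]). We modify them and arrange them on several scales.

**LEMMA 5.** *Let $p\ge3$ be a power of $3$, and put $q=p^2$ and $\kappa=1/(4p^5)$. There are unit vectors $e_0,e_1,\ldots\in\mathbb R^{2q^3}$ and distinct numbers $t_0,t_1,\ldots\ge0$ such that*

$$\langle e_i,e_k\rangle+\kappa\le|t_i-t_k|\qquad(i\ne k),\tag{10}$$

*and each interval $[8j/q,\,8(j+1)/q)$, $j=0,1,\dots$, contains exactly $q^4$ of the $t_i$.*

*Proof. Step 1: vectors from quadratic polynomials.* Let $d$ be a nonsquare in the field $\mathbb F_q$, and put $Q(\xi)=\xi_1^2-d\xi_2^2$ for $\xi\in\mathbb F_q^2$. This is the norm form of $\mathbb F_{q^2}$ over $\mathbb F_q$. It takes the value $0$ once and every other value $q+1$ times.

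Consider the $q^4$ polynomials

$$\varphi(\xi)=aQ(\xi)+b_1\xi_1+b_2\xi_2+r,\qquad a,r\in\mathbb F_q,\quad b\in\mathbb F_q^2 .$$

Define $v_\varphi\in\mathbb R^{q^3}$, with coordinates indexed by $(\xi,\zeta)\in\mathbb F_q^2\times\mathbb F_q$, by

$$v_\varphi(\xi,\zeta)=\frac{\mathbf 1\{\varphi(\xi)=\zeta\}-1/q}{\sqrt{q(q-1)}}.$$

Summing first over $\zeta$, we find

$$\langle v_\varphi,v_{\varphi'}\rangle=\frac{\#\{\xi:\varphi(\xi)=\varphi'(\xi)\}-q}{q(q-1)}.$$

In particular, these are unit vectors. If $a\ne a'$, completing the square shows that $\varphi-\varphi'$ has $1$ or $q+1$ zeros. If $a=a'$, the difference is affine. Hence, for $\varphi\neq\varphi'$,

$$\langle v_\varphi,v_{\varphi'}\rangle\ \begin{cases}=-1/(q-1)&\text{if }a=a',\ b=b',\\ =0&\text{if }a=a',\ b\ne b',\\ \le1/(q(q-1))&\text{if }a\ne a'.\end{cases}\tag{11}$$

*Step 2: negative inner products within groups.* Call the polynomials with a given $a$ a *layer*. Partition the $p^4$ values of $b$ into $p$ sets of size $p^3$. This divides each layer into $p$ *groups*.

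Choose unit vectors $w_{a,b}\in\mathbb R^{q^3}$ so that the $p^3$ vectors of each group form a regular simplex, with inner products $-1/(p^3-1)$. Place the simplices of different groups in mutually orthogonal subspaces. This is possible because there are $p^3$ groups and $q^3=p^6$. With $\theta=1/(2q)$, put

$$e_\varphi=\frac{(v_\varphi,\ \sqrt\theta\,w_{a,b})}{\sqrt{1+\theta}}\in\mathbb R^{2q^3}.$$

Both $-1/(q-1)+\theta$ and $-\theta/(p^3-1)$ are at most $-2\kappa$. Using (11) and $q\ge9$, we obtain for $\varphi\neq\varphi'$

$$\langle e_\varphi,e_{\varphi'}\rangle+\kappa\le\begin{cases}0&\text{within a group},\\ p^{-5}&\text{within a layer},\\ 2p^{-4}&\text{in all cases}.\end{cases}\tag{12}$$

*Step 3: one block.* Number the layers by $h=0,\dots,p^2-1$ and the groups in each layer by $g=0,\dots,p-1$. Give the members of group $g$ of layer $h$ distinct numbers $t_\varphi$ in

$$\big[\,4hp^{-4}+2gp^{-5},\ \ 4hp^{-4}+(2g+1)p^{-5}\big).$$

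Numbers from different groups differ by at least $p^{-5}$, and numbers from different layers by at least $2p^{-4}$. By (12), this block of $q^4$ pairs satisfies (10). All its numbers lie in $[0,4/q)$.

*Step 4: rotated copies.* Block $j$ consists of the pairs $(U_je_\varphi,\ t_\varphi+8j/q)$, where the orthogonal matrices $U_j$ are chosen recursively. Suppose $U_j$ is drawn from the Haar measure. By (1), the probability that some vector of block $j$ has inner product above $3/q$ with some vector of the preceding $q$ blocks is at most

$$q\cdot q^8\exp\big(-q^3(3/q)^2\big)=q^9e^{-9q}<1.$$

Fix a $U_j$ for which this does not happen.

Numbers from different blocks differ by at least $4/q\ge3/q+\kappa$. So (10) holds for blocks whose indices differ by at most $q$. For more distant blocks the numbers differ by more than $2$, and (10) is automatic. □

**THEOREM 5** (Worst-Case Primal Complexity). *Let $\eta>0$, $\gamma\ge0$ and $0<\tau\le1/2$.*

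(a) *If $2\eta+\gamma\le1$, then $N(m,\tau)=\infty$.*

(b) *If $\eta+\gamma<1<2\eta+\gamma$ and $m\ge2$, then*

$$\tfrac1{24}A(m-1,\sigma)\,\Lambda\le N(m,\tau)\le 49\,m\,A(m+1,\sigma)\,\Lambda .$$

*In particular, for fixed $\eta$ and $\gamma$, we have $N(m,\tau)=e^{\Theta(m)}\Lambda$ as $m\to\infty$, uniformly in $\tau$.*

(c) *If $\eta+\gamma\ge1$, put $M:=\min\{m^{5/3},\,1+\sigma^{-2}\}$, with $M=m^{5/3}$ when $\sigma=0$. Then*

$$C^{-1}M\Lambda\le N(m,\tau)\le21\,M\Lambda,$$

*where $C$ is an absolute constant.*

*Proof.* Part (a) follows from Example 1, where $G=1$. For the other parts we estimate $\Pi=\Pi(m,\tau)$ and apply Theorem 4.

(b) Here $0<\sigma<1$. Lemma 4(a) with $\alpha=\sigma+(1-\sigma)/(2m)$, together with Lemma 1(c), gives $\Pi\le48mA(m+1,\sigma)\Lambda$.

For the lower bound, choose $\alpha\in(0,\sigma)$ with $\alpha+(1-\alpha)/(2(m-1))\ge\sigma$. Lemma 1(c) gives $A(m-1,\sigma)\le24A(m,\alpha)$, and Lemma 4(b) applies. The last assertion follows from Lemma 1(b).

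(c) Here $\sigma\le0$. For the upper bound we use Lemma 4(a) in three ways.

- Take $\alpha=\frac14m^{-2/3}$. Then $(1-\sigma)/(\alpha-\sigma)\le1/\alpha$, and Lemma 1(d) gives $\Pi\le4m\lceil4m^{2/3}\rceil\Lambda\le20m^{5/3}\Lambda$.
- If $-1\le\sigma<0$, take $\alpha=\sigma/2$. Lemma 1(a) gives $\Pi\le(3/|\sigma|)(5/|\sigma|)\Lambda$.
- If $\sigma<-1$, take $\alpha=-1/2$. Lemma 1(a) gives $\Pi\le12\Lambda$.

Hence $\Pi+1\le21M\Lambda$.

We turn to the lower bound. Since $\Pi\ge\Lambda$, we may assume that $M\ge17\cdot9^{10}$. Let $p$ be the largest power of $3$ with $17p^{10}\le M$, and take $q$, $\kappa$, $e_i$ and $t_i$ from Lemma 5. Then

$$q\ge81,\qquad 2q^3\le m,\qquad |\sigma|\le\kappa,\qquad q^5>\frac{M}{17\cdot3^{10}} .$$

Regard the $e_i$ as vectors in $\mathbb R^m$, and put $w_i=\exp(-\eta t_i)\,e_i$. By (10), for $i\neq k$,

$$1+\eta\big(\cos(w_i,w_k)-\sigma\big)\le1+\eta|t_i-t_k|<\exp\big(\eta|t_i-t_k|\big).$$

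So the $w_i$ are separated. Those with $\eta t_i<\ell$ lie in the shell, and therefore

$$\Pi\ge q^4\left\lfloor\frac{q\ell}{8\eta}\right\rfloor .$$

From $\eta\le\eta+\gamma=1+\eta|\sigma|\le1+\eta/2$ we get $\eta\le2$. Hence $\ell/\eta\ge1/3$ and $q\ell/(8\eta)\ge1$. Also $\log(2\eta+\gamma)\ge\log(1+\eta)\ge\eta/2$, so $\Lambda\le2\ell/\eta+1\le5\ell/\eta$. Altogether,

$$\Pi\ge\frac{q^5\ell}{16\eta}\ge\frac{q^5\Lambda}{80}\ge\frac{M\Lambda}{80\cdot17\cdot3^{10}} .$$

This completes the proof. □

**REMARK 2.** Part (c) is uniform in all parameters. It shows that the order $m^{5/3}$ persists while $0\le\eta+\gamma-1\le\eta m^{-5/6}$. We have not tried to optimize $C$.

Part (b) identifies the exponential growth rate of $N$ with that of spherical codes, whose exact value is unknown. For $\eta=2/3$ and $\gamma=0$ we have $\sigma=1/2$, and $A(m,\sigma)$ is the kissing number of $\mathbb R^m$.

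## 5. Step-Size Selection

Rule (3) consists of lower bounds, so it can be enforced with any estimate $\widehat H\ge\overline H$, such as the cost of a feasible point. The next result uses the factor $2$, which is the upper end of the range considered in [4, Section 4.2].

**COROLLARY 1.** *Let $\widehat H\ge\overline H$ and $s_k\ge2(\widehat H-H_k)/\|y_k\|^2$, with arbitrary $\varepsilon_k>0$. For $0<\delta<G$, at most*

$$1+5\left\lceil\log_{3/2}(G/\delta)\right\rceil$$

*iterates have $\|f(x_k)\|>\delta$. If $f(X)\subset\mathbb Z^m$ and $G\ge1$, the algorithm stops at a primal–dual solution after at most $1+5\lceil\log_{3/2}(2G)\rceil$ updates.*

*Proof.* Rule (3) holds with $\eta=2$ and $\gamma=0$, so $\sigma=-1/2$. Apply Theorem 4 and Lemma 4(a) with $\tau=\delta/G$ and $\alpha=-1/4$. Then $\lambda=3/2$, and $A(m,\alpha)\le5$ by Lemma 1(a). For the second assertion take $\delta=1/2$. □

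For given $G$, these bounds do not depend on the cost function, the starting point or the dimensions. With a strict overestimate of $\overline H$, any positive factor suffices for convergence.

**COROLLARY 2.** *Let $\widehat H>\overline H$, $\eta>0$, $\varepsilon_k>0$ and $s_k\ge\eta(\widehat H-H_k)/\|y_k\|^2$. If the run is infinite, every accumulation point of $\{x_k\}$ solves $(P)$.*

*Proof.* By Theorem 3(a), $\Delta_k\to0$. Hence $\eta(\widehat H-H_k)\ge2\Delta_k$ from some index on. Apply Theorem 3(c), with parameters $(2,0)$, to the run starting there. □

Finally, consider the ordinary subgradient method with the exact optimal value and relaxation factor $\nu>0$:

$$s_k=\nu\,\frac{\overline H-H_k}{2\|y_k\|^2},\qquad \varepsilon_k=0\qquad(\text{while }H_k<\overline H).$$

These are minimal steps with $\eta=\nu/2$ and $\gamma=0$, provided $\varepsilon_k>0$ is used if $H_k=\overline H$. The customary range is $0<\nu<2$, as in [4, Section 5.2]. By Theorem 5, the primal iterates can fail to approach feasibility when $\nu\le1$, and can need a number of steps exponential in $m$ when $1<\nu<2$. The worst-case dependence on $m$ drops to $m^{5/3}$ at $\nu=2$ and is bounded for each $\nu>2$. By Theorem 3, the dual values converge to $\overline H$ for these longer steps as well.
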